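\documentclass[english]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Jin--Yang Equilibrium Condition\\
for Mean-Utility Portfolio Selection under a Growth Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin and Yang gave a sufficient condition for an open-loop equilibrium in portfolio selection with a moving target and a $C^2$ utility function $h$, which need not be convex. We prove it with one use of the It\^o isometry and one use of the Cauchy--Schwarz inequality, without a second-order adjoint equation. Besides their hypotheses, we assume either a Taylor estimate that their proof takes for granted, or a growth bound on $h''$ that is automatic for polynomial and exponential $h$. An example shows that the statement fails if both are omitted, even when all costs are finite. We then recover their equilibrium theorems for the powers two, three and four. For the power two, with a bounded random market price of risk, a contraction replaces the theory of quadratic BSDEs.
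\end{abstract}

\tableofcontents

\section{Introduction}

An investor who measures terminal wealth against a target proportional to current wealth has a different objective at each date, and a plan that is optimal today need not stay optimal. One therefore looks for an equilibrium, that is, a control which no brief deviation improves to first order in its duration. Hu, Jin and Zhou \cite{HJZ} introduced the open-loop form of this notion for linear-quadratic problems. Jin and Yang \cite{JY} carried it over to the moving target problem. Their main general result \cite[Theorem 2.4]{JY} is a sufficient equilibrium condition for $C^2$ utility functions, and all their results on power functions rest on it. Its proof follows the pattern of Peng's maximum principle \cite{Peng}. It uses two variational equations, two adjoint backward stochastic differential equations (BSDEs), two It\^o product expansions and an estimate of a cross term. Wang, Liu and Wei \cite{WLW} use the same machinery for objectives with higher moments.

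In this paper we give a shorter proof. The effect of a deviation on terminal wealth is an explicit integral, whose value is known as soon as the deviation ends. The linear term of the cost is then an It\^o isometry, and a single inequality handles the quadratic term and the Taylor remainder together. Two earlier arguments are close to ours. Hamaguchi \cite[Lemma 3.2]{Ham} expands the utility directly and uses only the first adjoint equation, but there concavity gives the second-order term a sign. For monotone mean-variance preferences, Wang, Chen and Liu \cite{WCL} use martingale representation to separate an indicator function from a squared Brownian integral. Our conditioning step is a form of that device, applied to an unbounded weight of arbitrary sign and merged with the remainder estimate.

The statement in \cite{JY} needs one correction. Its proof discards a Taylor remainder without justification, and for an arbitrary $C^2$ function the theorem is false (Proposition \ref{prop:counter}). We prove it whenever that step is valid. We also prove it, without assuming that step, under a growth bound which covers each of the particular $C^2$ utilities considered in \cite{JY}. The utility $x^-$, treated there with another notion of equilibrium, is outside our scope.

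The paper is organized as follows. Section 2 sets the problem and proves the sufficient condition. Section 3 applies it to $h(x)=x^2/2$ with a random market price of risk, where we also simplify the construction of the equilibrium. Section 4 treats $-x^3/3$ and $x^4/4$ with deterministic coefficients. Section 5 concludes.

\section{Problem setting}

\subsection{Notation}

Let $W$ be the canonical $d$-dimensional Brownian motion on $[0,T]$ and $(\F_t)$ its augmented filtration. All processes are progressively measurable, and $L^2_\F(t,T;\R^d)$ consists of those with $\E\int_t^T|f_s|^2ds<\infty$. We compute $\E_t=\E[\,\cdot\,|\F_t]$ and $\PP_t$ by freezing the path up to time $t$. Under $\PP_t$, any given $\F_t$-measurable variable is a constant and $W-W_t$ is a Brownian motion on $[t,T]$. Limits and the symbols $o$ and $O$ are understood for almost every frozen path. We write
\[
\SE_{t,s}(\gamma)=\exp\Big(\int_t^s\gamma_\tau^\top dW_\tau-\frac12\int_t^s|\gamma_\tau|^2d\tau\Big).
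\]

\subsection{The problem and the definition of equilibrium}

A portfolio $\pi\in L^2_\F(0,T;\R^d)$ produces the wealth
\[
dX_s=(r_sX_s+\pi_s^\top\sigma_s\theta_s)\,ds+\pi_s^\top\sigma_s\,dW_s,\qquad X_0=x_0 .
\]
Here $r$, $\sigma$, $\sigma^{-1}$ and the required return $\mu$ are bounded and deterministic. The market price of risk $\theta$ is bounded and may be random. At time $t$ the \emph{moving target problem} is
\begin{equation}\label{eq:target}
\min_\pi\ \E_t\Big[h\big(X_T-X_te^{\int_t^T\mu_\tau d\tau}\big)\Big]
\quad\text{s.t.}\quad
\E_s[X_T]=X_se^{\int_s^T\mu_\tau d\tau}\ \text{ for all }s\in[0,T).
\end{equation}
Following \cite{JY}, take a deterministic integrable function $\lambda$ and put
\[
Y_s=X_se^{\int_s^T\lambda_\tau d\tau},\qquad u_s=e^{\int_s^T\lambda_\tau d\tau}\sigma_s^\top\pi_s,\qquad \hat r=r-\lambda .
\]
The sufficient condition concerns the unconstrained family
\begin{equation}\label{eq:free}
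\begin{gathered}
\min_{u\in L^2_\F(0,T;\R^d)}\ J(t,Y_t;u)=\E_t[h(Y_T-Y_t)],\\
dY_s=(\hat r_sY_s+u_s^\top\theta_s)\,ds+u_s^\top dW_s,\qquad Y_0=y_0 .
\end{gathered}
\end{equation}
For $\lambda=\mu$ this is (\ref{eq:target}) without its constraint. The function $\Gamma_s=\exp\int_s^T\hat r_\tau d\tau$ is deterministic, continuous and positive.

\begin{defn}[\cite{HJZ,JY}]
An admissible control $u^*$ with state $Y^*$ is an \emph{equilibrium} if
\[
\lim_{\eps\downarrow0}\frac{J(t,Y_t^*;u^{t,\eps,v})-J(t,Y_t^*;u^*)}{\eps}\ge0,
\qquad\text{where } u^{t,\eps,v}=u^*+v\mathbf 1_{[t,t+\eps)},
\]
for all $t\in[0,T)$ and all square-integrable $\F_t$-measurable $v$ for which $u^{t,\eps,v}$ is admissible.
\end{defn}

\subsection{The sufficient condition for $C^2$ utility functions}

Fix $h\in C^2(\R)$, a control $u^*\in L^2_\F(0,T;\R^d)$ and a time $t<T$. Put $\xi=Y_T^*-Y_t^*$. We assume that
\begin{equation}\label{eq:standing}
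J(t,Y_t^*;u^*)\text{ is finite},\qquad h'(\xi),\,h''(\xi)\in L^2 .
\end{equation}
The second part is the standing assumption of \cite{JY} that both adjoint equations have square-integrable solutions. We need only the first of them,
\[
dp_s^t=-\hat r_sp_s^t\,ds+(q_s^t)^\top dW_s,\qquad p_T^t=h'(\xi).
\]
It says exactly that
\begin{equation}\label{eq:adjoint}
p_s^t=\Gamma_s\E_s[h'(\xi)],\qquad
h'(\xi)=\E_t[h'(\xi)]+\int_t^T\Gamma_s^{-1}(q_s^t)^\top dW_s .
\end{equation}
Put $\Lambda_s^t=p_s^t\theta_s+q_s^t$. The requirement $\E_t\int_t^T|\Lambda_s^t|ds<\infty$ of \cite{JY} holds automatically.

The state equation is linear, so replacing $u^*$ by $u^{t,\eps,v}$ changes the terminal state by
\begin{equation}\label{eq:Delta}
\Delta=\Delta_\eps=\int_t^{t+\eps}\Gamma_s\,v^\top(dW_s+\theta_s\,ds).
\end{equation}
We need just one of the following two hypotheses.
\begin{itemize}
\item[(G)] There are $Z\in L^2$ and $c\ge0$ such that $|h''(\xi+y)|\le Ze^{cy^2}$ for all $y\in\R$.
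\item[(T)] For every $v$, $\ \E_t\big[h(\xi+\Delta)-h(\xi)-h'(\xi)\Delta-\tfrac12h''(\xi)\Delta^2\big]=o(\eps)$.
\end{itemize}
Hypothesis (T) is the step taken for granted in the proof of \cite[Proposition 2.3]{JY}. Hypothesis (G) follows from (\ref{eq:standing}) when $h$ is a polynomial, an exponential $e^{\gamma x}$, or a function with bounded second derivative. Indeed, in each of these cases $|h''(x+y)|\le C(1+|h'(x)|)e^{y^2}$.

\begin{thm}\label{thm:main}
Suppose that, for every $t\in[0,T)$, we have (\ref{eq:standing}), one of \textup{(G)} and \textup{(T)}, and
\begin{equation}\label{eq:cond}
\lim_{s\downarrow t}\E_t[\Lambda_s^t]=0,\qquad \E_t[h''(\xi)]\ge0 .
\end{equation}
Then $u^*$ is an equilibrium for (\ref{eq:free}). More precisely,
\begin{equation}\label{eq:limit}
\lim_{\eps\downarrow0}\frac{J(t,Y_t^*;u^{t,\eps,v})-J(t,Y_t^*;u^*)}{\eps}
=\frac12\,\Gamma_t^2|v|^2\,\E_t[h''(\xi)] .
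\end{equation}
\end{thm}

\begin{proof}
Assume (G) and work under $\PP_t$, so that $v$ is a constant. By (\ref{eq:Delta}), $\Delta$ is a centred Gaussian variable of variance $|v|^2\int_t^{t+\eps}\Gamma_s^2ds$ plus a term bounded by $C\eps$. Hence
\begin{equation}\label{eq:moments}
\E_t[\Delta^2]=\eps\,\Gamma_t^2|v|^2+o(\eps),\qquad \E_t\big[\Delta^4e^{2c\Delta^2}\big]=O(\eps^2).
\end{equation}
Taylor's formula gives
\begin{equation}\label{eq:taylor}
h(\xi+\Delta)-h(\xi)=h'(\xi)\Delta+\tfrac12\eta\Delta^2,\qquad
\eta=2\int_0^1(1-a)\,h''(\xi+a\Delta)\,da,
\end{equation}
with $|\eta|\le Ze^{c\Delta^2}$. By (\ref{eq:adjoint}), the It\^o isometry and (\ref{eq:cond}),
\begin{equation}\label{eq:linear}
\E_t[h'(\xi)\Delta]=\int_t^{t+\eps}v^\top\E_t[q_s^t+p_s^t\theta_s]\,ds=o(\eps).
\end{equation}

Let $H_s=\E_s[h''(\xi)]$, a continuous square-integrable martingale. Since $\Delta$ is $\F_{t+\eps}$-measurable, $\E_t[(H_T-H_{t+\eps})\Delta^2]=0$. Therefore
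\[
\E_t[\eta\Delta^2]-H_t\,\E_t[\Delta^2]=\E_t\big[D\,\Delta^2e^{c\Delta^2}\big],
\qquad D=e^{-c\Delta^2}\big[(\eta-H_T)+(H_{t+\eps}-H_t)\big].
\]
As $\eps\downarrow0$ we have $\Delta\to0$ almost surely, so $D\to0$ by the continuity of $h''$ and $H$. Also $|D|\le2Z+2\sup_s|H_s|$, which is square integrable by Doob's inequality. Dominated convergence gives $\E_t[D^2]\to0$. By the Cauchy--Schwarz inequality and (\ref{eq:moments}),
\[
\E_t[\eta\Delta^2]=\eps\,\Gamma_t^2|v|^2H_t+o(\eps).
\]
Together with (\ref{eq:taylor}) and (\ref{eq:linear}), this proves (\ref{eq:limit}).

Under (T), replacing $\eta$ by $H_T$ in (\ref{eq:taylor}) changes the expectation by $o(\eps)$. The same proof then applies with $c=0$ and $Z=|H_T|$.
\end{proof}

\begin{rem}
Suppose that, in place of (G), only the lower bound $h''(\xi+y)\ge-Ze^{cy^2}$ holds. This is so for every convex $h$. The proof, with $\min(\eta,H_T)$ in place of $\eta$ and $Z+|H_T|$ in place of $Z$, shows that the lower limit of the quotient in (\ref{eq:limit}) is at least the right-hand side.
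\end{rem}

\subsection{Why an extra hypothesis is needed}

Take $\hat r=0$, $\theta=0$, $u^*=0$ and $h(x)=-e^{x^4}$. Then (\ref{eq:standing}) and (\ref{eq:cond}) hold, but every nonzero deviation has cost $-\infty$. Requiring finite costs does not repair the statement.

\begin{prop}\label{prop:counter}
There is an instance of (\ref{eq:free}) with smooth $h$, and a control $u^*$ satisfying (\ref{eq:standing}) and (\ref{eq:cond}) for all $t$, such that every $J(t,Y_t^*;u^{t,\eps,v})$ is finite and $u^*$ is not an equilibrium.
\end{prop}

\begin{proof}
Let $d=T=1$ and $\hat r=\theta=0$. The events
\[
B_n=\{|W_{1/n}-n|\le\tfrac12\}\cap\{n\le W_1-W_{1/2}<n+1\},\qquad n\ge3,
\]
are disjoint and have positive probability. Put $Y_s^*=\E_s\big[\sum_n(n-W_{1/n})\mathbf 1_{B_n}\big]$ and $y_0=Y_0^*$, and obtain $u^*$ by martingale representation. Then $|Y^*|\le\frac12$. Using sufficiently narrow bumps, choose a smooth $h\le0$ with
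\[
h=0\text{ on }(-\infty,2],\qquad \int_\R h^2\,dx<\infty,\qquad h(n-y_0)=-1/\PP(B_n)\quad(n\ge3).
\]
For every $t$ we have $|\xi|\le1$, so $h(\xi)=h'(\xi)=h''(\xi)=0$. Thus (\ref{eq:standing}) and (\ref{eq:cond}) hold. For $t=0$, $v=1$ and $\eps=1/n$, we have $\xi+\Delta=n-y_0$ on $B_n$. The difference quotient is then at most $-n$, so $u^*$ is not an equilibrium.

To see that the costs are finite, fix $t$, $\eps$ and $v\ne0$. Outside $\bigcup_n B_n$ the variable $\xi+\Delta$ equals $G_0=\Delta-Y_t^*$, and on $B_n$ it equals $G_n=G_0+n-W_{1/n}$. Under $\PP_t$ these variables are Gaussian or constant, and their variances tend to $v^2\eps>0$. Since $h\in L^2(\R)$, it follows that $\sup_n\E_t[h(G_n)^2]<\infty$. The Cauchy--Schwarz inequality gives
\[
\E_t|h(\xi+\Delta)|\le C\Big(1+\sum_n\PP_t(B_n)^{1/2}\Big).
\]
The sum is finite because $W_1-W_{1/2}$ has Gaussian tails under $\PP_t$.
\end{proof}

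\section{Utility function $h(x)=x^2/2$ with random market price of risk}

In \cite[Section 3]{JY} the equilibrium comes from a quadratic BSDE, which is solved by truncation, the existence theory for such equations and BMO martingales. A separate argument then shows that the control is square integrable. We use instead the classical martingale method: construct the terminal wealth, then replicate it. This order is also followed in \cite[Theorem 3.5]{WCL}. We need only linear BSDEs.

\begin{fact}[\cite{EPQ}, Proposition 2.2]\label{fact}
Let $\beta$ and $\gamma$ be bounded processes and let $\chi\in L^2$ be $\F_T$-measurable. The equation
\[
-dV_s=(\beta_sV_s+\gamma_s^\top U_s)\,ds-U_s^\top dW_s,\qquad V_T=\chi,
\]
has a unique solution with $\E\sup_s V_s^2<\infty$ and $U\in L^2_\F(0,T;\R^d)$. It satisfies
\[
V_t=\E_t\big[e^{\int_t^T\beta_sds}\,\SE_{t,T}(\gamma)\,\chi\big].
\]
\end{fact}

An integrating factor shows that a deterministic integrable function may be added to $\beta$.

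\subsection{Reduction to a fixed point}

Our unknown $A_t$ will be the ratio of $Y_t^*$ to $\E_t[Y_T^*]$. For a bounded process $a\ge0$, define the continuous process
\begin{equation}\label{eq:Phi}
\Phi(a)_t=\Gamma_t^{-1}\,\E_t\big[\SE_{t,T}(-\theta)\,\SE_{t,T}((a-1)\theta)\big].
\end{equation}

\begin{prop}\label{prop:fixed}
There is a unique bounded process $A\ge0$ with $A=\Phi(A)$. It is bounded away from zero, and $A_T=1$.
\end{prop}

\begin{proof}
Multiplying the two exponentials gives
\begin{equation}\label{eq:Phi2}
\Phi(a)_t=\E_t\Big[e^{\int_t^T((1-a_s)|\theta_s|^2-\hat r_s)ds}\,\SE_{t,T}((a-2)\theta)\Big].
\end{equation}
The last factor has conditional mean one. So $\Phi(a)$ is bounded away from zero, and
\[
\Phi(a)\le\kappa:=\exp\Big(T\|\theta\|_\infty^2+\int_0^T|\hat r_s|\,ds\Big).
\]
It suffices to show that, for large $\nu$, the map $\Phi$ is a contraction of the complete space $\{0\le a\le\kappa\}$ in the usual weighted norm $\|a\|_\nu=\operatorname*{ess\,sup}_{t,\omega}e^{-\nu(T-t)}|a_t|$.

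Take $a,a'$ in this space and fix $t$. Put $L_s=\SE_{t,s}((a-1)\theta)$ and $L'_s=\SE_{t,s}((a'-1)\theta)$. Below, $C$ does not depend on $a$, $a'$, $t$ or $\nu$. The integrands are bounded, so $L_s$, $L'_s$ and $\SE_{t,T}(-\theta)$ have conditional second moments at most $C$. Since
\[
d(L-L')=\big[(a-1)(L-L')+(a-a')L'\big]\theta^\top dW,
\]
the It\^o isometry and Gronwall's inequality give
\[
\E_t|L_T-L'_T|^2\le C\,\E_t\int_t^T|a_s-a'_s|^2(L'_s)^2ds\le\frac C\nu\,e^{2\nu(T-t)}\|a-a'\|_\nu^2 .
\]
The Cauchy--Schwarz inequality in (\ref{eq:Phi}) now yields $\|\Phi(a)-\Phi(a')\|_\nu\le C\nu^{-1/2}\|a-a'\|_\nu$.
\end{proof}

\subsection{Finding an equilibrium}

\begin{thm}\label{thm:quad}
Put $m_s=(y_0/A_0)\,\SE_{0,s}((A-1)\theta)$ and $Y^*=Am$. Then $Y^*$ is the state of a control $u^*\in L^2_\F(0,T;\R^d)$, and $u^*$ is an equilibrium for (\ref{eq:free}) with $h(x)=x^2/2$.
\end{thm}

\begin{proof}
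We have $Y_0^*=y_0$ and $m_T\in L^2$. The identity $A=\Phi(A)$ gives $Y_t^*=\Gamma_t^{-1}\E_t[\SE_{t,T}(-\theta)m_T]$. Fact \ref{fact}, with $\beta=-\hat r$ and $\gamma=-\theta$, supplies $u^*$ and shows that $\E\sup_s|Y_s^*|^2<\infty$.

Next, $\E_s[Y_T^*]=m_s$ and $dm=(Y^*-m)\theta^\top dW$. So (\ref{eq:adjoint}) gives
\[
p_s^t=\Gamma_s(m_s-Y_t^*),\qquad q_s^t=\Gamma_s(Y_s^*-m_s)\theta_s,\qquad
\Lambda_s^t=\Gamma_s(Y_s^*-Y_t^*)\theta_s .
\]
By dominated convergence, $\E_t[\Lambda_s^t]\to0$ as $s\downarrow t$. Since $h''=1$, Theorem \ref{thm:main} applies.
\end{proof}

\begin{rem}\label{rem:same}
This is the control found in \cite{JY}. By (\ref{eq:Phi2}) and Fact \ref{fact}, there is $\zeta\in L^2_\F(0,T;\R^d)$ with
\[
dA=\big[\hat rA+A(A-1)|\theta|^2+(2-A)\theta^\top\zeta\big]ds+\zeta^\top dW .
\]
Put $M=\Gamma/A$ and $K=-M\zeta/A$. Then $M$ and $1/M$ are positive and bounded, $K$ is square integrable and $M_T=1$. It\^o's formula gives
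\[
dM=-\Big[(2\hat r-|\theta|^2)M+\Gamma|\theta|^2-2K^\top\theta+\frac\Gamma MK^\top\theta-\frac{|K|^2}M\Big]ds+K^\top dW ,
\]
which is the quadratic BSDE of \cite{JY}. Comparing the $dW$ terms in $Y^*=Am$ gives $u^*=\alpha Y^*$, where $\alpha=(\Gamma/M-1)\theta-K/M$. We have thus recovered \cite[Proposition 3.4 and Theorem 3.5]{JY}.
\end{rem}

\subsection{A condition for meeting the target}

\begin{thm}
Suppose that $\lambda$ is such that $A_t=\exp\int_t^T(\lambda_s-\mu_s)\,ds$ for all $t$. Then the portfolio $\pi^*$ corresponding to $u^*$ is an equilibrium for (\ref{eq:target}) with $h(x)=x^2/2$.
\end{thm}

\begin{proof}
We have $\E_t[X_T^*]=m_t=Y_t^*/A_t=X_t^*e^{\int_t^T\mu_sds}$, so $\pi^*$ meets the target. Every portfolio that meets the target satisfies
\[
\E_t\big[(Y_T-Y_t)^2\big]=\E_t\Big[\big(X_T-X_te^{\int_t^T\mu_sds}\big)^2\Big]
+X_t^2\big(e^{\int_t^T\mu_sds}-e^{\int_t^T\lambda_sds}\big)^2 .
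\]
A deviation starting at $t$ does not change the last term. So an admissible deviation has the same difference quotient in (\ref{eq:target}) as in (\ref{eq:free}), and Theorem \ref{thm:quad} applies.
\end{proof}

This is \cite[Theorem 3.6]{JY}. The hypothesis there is
\[
\E_t\big[e^{\int_t^T\alpha_s^\top\theta_sds}\,\SE_{t,T}(\alpha)\big]=e^{\int_t^T(\mu_s-r_s)ds}.
\]
Neither $A$ nor $\alpha$ depends on $y_0$. For $y_0\neq0$ the left-hand side equals $\Gamma_t^{-1}\E_t[Y_T^*/Y_t^*]=1/(\Gamma_tA_t)$, so the two hypotheses are equivalent.

\section{Utility functions $h(x)=-x^3/3$ and $h(x)=x^4/4$}

In this section $\theta$ is deterministic and $\lambda=\mu$. We write $h'(x)=\pm x^k$, with $k=2$ in the cubic case and $k=3$ in the quartic case. For a bounded deterministic scalar function $\alpha$ and $0\le j\le k$, put
\[
g_j(s)=\exp\Big(\frac{j(j-1)}2\int_s^T\alpha_\tau^2|\theta_\tau|^2d\tau\Big),\qquad
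c_j(s)=(-1)^{k-j}\binom kj(1+j\alpha_s)\,g_j(s).
\]

\begin{thm}\label{thm:power}
Suppose that $\hat r+\alpha|\theta|^2=0$ and $\sum_{j=0}^kc_j=0$ on $[0,T)$. Then $u^*=\alpha\theta Y^*$ gives an equilibrium for (\ref{eq:target}).
\end{thm}

\begin{proof}
The state $Y_s^*=y_0\SE_{0,s}(\alpha\theta)$ is a martingale, and $\sup_s|Y_s^*|$ has moments of all orders. Hence $u^*$ is square integrable, the target is met, and (\ref{eq:standing}) and (G) hold. The martingale $\E_s[(Y_T^*)^j]=g_j(s)(Y_s^*)^j$ has integrand $j\alpha_s\theta_sg_j(s)(Y_s^*)^j$. Expanding $\xi^k$ in (\ref{eq:adjoint}) and using $\sum_jc_j=0$, we obtain
\[
\Lambda_s^t=\pm\,\Gamma_s\theta_s\sum_{j=0}^kc_j(s)\,(Y_t^*)^{k-j}\big[(Y_s^*)^j-(Y_t^*)^j\big].
\]
By dominated convergence, $\E_t[\Lambda_s^t]\to0$ as $s\downarrow t$. Finally, $\E_t[h''(\xi)]$ equals $-2\E_t[\xi]=0$ in the cubic case and $3\E_t[\xi^2]\ge0$ in the quartic case. By Theorem \ref{thm:main}, $u^*$ is an equilibrium for (\ref{eq:free}). It remains one in the smaller admissible set of (\ref{eq:target}).
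\end{proof}

When $\hat r+\alpha|\theta|^2=0$, the systems of ODEs in \cite[Sections 4 and 5]{JY} are solved by the functions $\binom kj\Gamma g_j$, and the formula defining $\alpha$ there gives $\sum_jc_j=0$. So Theorem \ref{thm:power} contains \cite[Theorems 4.4 and 5.3]{JY}. For $k=2$ the sum is $(1+2\alpha)(g_2-1)$. This gives at once their particular solution $\alpha=-\frac12$, with $\mu=r-\frac12|\theta|^2$.

\section{Conclusion}

We have proved the sufficient condition of Jin and Yang from the first adjoint equation alone, under either a growth bound or the Taylor estimate implicit in their proof. We have also shown that the two cannot both be omitted, and recovered their equilibrium theorems for the powers two, three and four. As in \cite{JY}, the interest rate is deterministic. This is what makes the effect of a deviation known at the moment the deviation ends.

\end{document}
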